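# Complete Generators for the Approximate Vanishing Ideal in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate vanishing ideal algorithms describe a noisy data set $X\subseteq[-1,1]^n$ by polynomials that nearly vanish on it. Their known guarantees do not show that the output captures all such polynomials, and inspecting every term of degree $d$ takes time $n^{\Theta(d)}$. We introduce the *contractive approximate vanishing ideal algorithm* (CAVI), whose running time is linear in $n$ and polynomial in $d$. Every $\ell_1$-bounded approximately vanishing polynomial of degree at most $d$ is a combination of CAVI's generators with polynomially bounded multipliers. If the data lie near a set with Hilbert function $k$, there are $O(ndk)$ generators, and $O(k/\epsilon)$ samples suffice to learn the equations of that set. The same method agnostically learns $\ell_1$-bounded polynomials of degree $d$ in time $\operatorname{poly}(n,d,k)$, under adversarial noise of order $1/d$ in every feature. The main idea is to run conditional gradients over a convex set that contains the $\ell_1$-ball, is equally insensitive to noise, and admits an efficient linear optimization oracle.

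## 1 Introduction

Many learning methods assume that data lie near an algebraic set $V\subseteq[-1,1]^n$. The complexity of $V$ in degree $d$ is measured by its *Hilbert function* $H_V(d)$, the dimension of the space of functions on $V$ given by polynomials of degree at most $d$. It can be far smaller than the number $\binom{n+d}{d}$ of terms. Without noise, the Buchberger–Möller algorithm exploits this gap: it finds all equations of degree at most $d$ in time polynomial in $n$, $d$, and the number of samples.

With noise, one asks for generators of the *approximate* vanishing ideal. They should be *sound*, that is, small on new samples. They should also be *complete*: if a point violates an equation that the data satisfy, some generator should be large there. Classification needs both properties. Wirth and Pokutta (2022) obtained soundness by bounding the $\ell_1$-norm of the generators. They prove that their output generates the ideal only when the vanishing is exact.

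The obstacle to completeness is computational. Existing algorithms avoid listing all terms by multiplying only what they kept in the previous degree. Each discarded term carries an error, and the direct bound on this error grows by a factor in every degree. A conditional gradients method over the $\ell_1$-ball of *all* terms would avoid this loss. However, its oracle must find the term most correlated with a given vector, which is NP-hard to approximate within any constant factor (Håstad, 2001).

We remove the obstacle by enlarging the feasible region. The larger region consists of *contractive polynomials*, which are products of matrices of norm at most one and diagonal matrices of features. Like terms of degree $d$, they are bounded by $1$ and $d$-Lipschitz on the cube. Unlike terms, they can be optimized over in polynomial time.

### 1.1 Contributions

Let $m$ be the number of samples and $\psi$ the vanishing parameter.

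1. **Complete Generators:** On every data set, CAVI runs in time $n\cdot\operatorname{poly}(m,d,1/\psi)$. Its output generates all $\ell_1$-bounded approximately vanishing polynomials of degree at most $d$, with explicit bounds on the multipliers (Theorem 5.2). No term ordering or spectral gap is required.

2. **Size:** If the data are within $\ell_\infty$-distance $\sqrt\psi/d$ of any set $V$ with $H_V(d)\le k$, then there are at most $(n+2)dk$ generators and the multipliers have size $O(d\sqrt k)$ (Theorem 5.3).

3. **Learning the Equations:** From $2k/\epsilon$ samples with noise $\delta$, the generators yield a rule that accepts a new sample with probability at least $1-\epsilon$. It rejects every point at which some equation of $V$ of degree at most $d$ and $\ell_1$-norm at most one exceeds $72d^2k^{3/2}\delta/\sqrt\epsilon$ (Theorem 6.1). Neither quantity depends on $n$.

4. **Learning Sparse Polynomials:** On such data, $\ell_1$-bounded polynomials of degree $d$ are agnostically learnable in time $\operatorname{poly}(n,d,k)$. The tolerated noise is of order $1/d$, independently of $n$ and $k$, and it need only be small in mean square in each feature (Theorems 6.2 and 6.3). Tolerating noise of larger order would give a much faster algorithm for noisy sparse parities (Proposition 6.4).

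For example, let $V$ be the part of the cube covered by $n$ arbitrary subspaces of dimension $\lfloor n^{1/d}\rfloor-1$. Then $H_V(d)\le n^2$, so the exponent of $n$ in our running times does not depend on $d$. Such data can span $\mathbb R^n$, and the subspaces need not be separated.

These results have a price. Our generators are small arithmetic circuits, and they are generally not sparse in the monomial basis.

### 1.2 Related Works

The exact algorithm of Möller and Buchberger (1982) was adapted to noise in AVI (Heldt et al., 2009), ABM (Limbeck, 2013), VCA (Livni et al., 2013), and OAVI (Wirth and Pokutta, 2022). Wirth et al. (2023) bound the output size of OAVI by $\binom{D+n}{D}$ with $D=O(\log(1/\psi))$. Kera and Hasegawa (2021) show that gradient-normalized generators remain small on the unperturbed points. To our knowledge, no completeness guarantee for noisy data with constants polynomial in $d$ is known for these methods.

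The estimator of González-Sanz et al. (2025) handles large Gaussian noise but uses the full moment matrix. Polynomial regression (Kalai et al., 2008) likewise uses all terms. For data in the Euclidean ball, high degrees can be treated implicitly by kernels (De Vito et al., 2014), and iterated projections serve a similar purpose for moment tensors (Liu and Li, 2022). Euclidean guarantees transfer poorly to the cube, because rescaling the cube into the ball multiplies the coefficient of a degree-$d$ term by $n^{d/2}$. Liu and Moitra (2025) control errors that compound across layers in a different setting, with query access.

Our tools have the following origins. Contractive polynomials are a degree-bounded form of the Schur–Agler class (Agler, 1990) and are close to the completely bounded forms of Arunachalam et al. (2019). Their description by Gram matrices is the semidefinite program that Barnum et al. (2003) gave for quantum query algorithms. Their Lipschitz bound is the hybrid argument of Bennett et al. (1997). We solve the program by conditional gradients, as in Hazan (2008), and select bases by $D$-optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970). Our contribution is the resulting construction of generators and its completeness and learning guarantees.

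### 1.3 Outline

Section 2 fixes notation and states the problem. Section 3 introduces contractive polynomials, and Section 4 constructs the oracle. Section 5 presents and analyzes CAVI. Section 6 proves the learning guarantees, and Section 7 discusses limitations.

## 2 Preliminaries

Let $Q=[-1,1]^n$ and $X=(\mathbf x_1,\dots,\mathbf x_m)\in Q^m$. The variables are $z_1,\dots,z_n$, and $z_0:=1$. We write $\|f\|_1$ for the $\ell_1$-norm of the coefficients of a polynomial, $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A *contraction* is a matrix $A$ with $\|A\|\le1$.

For a polynomial map $p\colon\mathbb R^n\to\mathbb R^w$, let $p(X)\in\mathbb R^{m\times w}$ have rows $p(\mathbf x_r)^\top$, and put
$$M(p)=\tfrac1m\,p(X)p(X)^\top,\qquad \operatorname{mse}(p)=\operatorname{mse}(p,X)=\operatorname{tr}M(p).$$
Running times refer to the real number model, with eigenvalue and singular value decompositions at cubic cost.

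If $f$ vanishes on $X$, then both $f$ and $f+\sqrt\psi$ have mean squared error at most $\psi$. For $\psi>0$, the approximately vanishing polynomials therefore generate the unit ideal. A meaningful notion of generation has to bound the multipliers.

**Problem 2.1** (Setting). Given $X$, $d\ge1$, and $\psi\in(0,1)$, construct few approximately vanishing polynomials $g$ such that every $f$ with $\deg f\le d$, $\|f\|_1\le1$, and $\operatorname{mse}(f)\le\psi$ can be written as $f=\sum_g h_gg$ with multipliers $h_g$ that are small on $Q$.

We use the standard convergence bound for conditional gradients in the following form.

**Lemma 2.2** (Jaggi, 2013, proof of Theorem 1). *Let $F$ be concave and differentiable on a convex set $\Omega$, and suppose that*
$$F(u+\gamma(v-u))\ge F(u)+\gamma\langle\nabla F(u),v-u\rangle-\gamma^2C/2\qquad(u,v\in\Omega,\ \gamma\in[0,1]).$$
*Fix $u_0,u^*\in\Omega$. Let $u_{t+1}=u_t+\frac2{t+2}(v_t-u_t)$, where $v_t\in\Omega$ and $\langle\nabla F(u_t),v_t-u^*\rangle\ge-\eta$. Then $F(u_T)\ge F(u^*)-2C/(T+2)-\eta$ for all $T\ge1$.*

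Indeed, $h_t=F(u^*)-F(u_t)-\eta$ satisfies the usual recursion $h_{t+1}\le(1-\gamma_t)h_t+\gamma_t^2C/2$ with $\gamma_t=2/(t+2)$.

## 3 Contractive Polynomials

**Definition 3.1** (Contractive map). Let $\mathcal C_0$ be the set of constant maps of norm at most one. For $j\ge1$, let $\mathcal C_j$ be the set of maps
$$A\,D\,q,\qquad q\in\mathcal C_{j-1},\quad D=\operatorname{diag}(z_{i_1},\dots,z_{i_w}),\quad \|A\|\le1,$$
where $i_1,\dots,i_w\in\{0,\dots,n\}$ and all dimensions are arbitrary. Let $\mathcal B_j$ be the set of scalar-valued elements of $\mathcal C_j$.

We store a contractive map as its list of matrices. Its *width* is the largest dimension that occurs.

**Lemma 3.2** (Basic properties).

1. *The set $\mathcal C_j$ is closed under left multiplication by contractions, and $z_i\,\mathcal C_{j-1}\subseteq\mathcal C_j$ for $0\le i\le n$.*
2. *If $p,q\in\mathcal C_j$ and $\gamma\in[0,1]$, then the stacked map $(\sqrt{1-\gamma}\,p,\sqrt\gamma\,q)$ lies in $\mathcal C_j$. Its matrix is $(1-\gamma)M(p)+\gamma M(q)$.*
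3. *The set $\mathcal B_j$ is convex and symmetric. It contains every $f$ with $\deg f\le j$ and $\|f\|_1\le1$.*
4. *If $p\in\mathcal C_j$ and $\mathbf x,\mathbf x'\in Q$, then $\|p(\mathbf x)\|\le1$ and $\|p(\mathbf x)-p(\mathbf x')\|\le j\|\mathbf x-\mathbf x'\|_\infty$.*

*Proof.* Part 1 is immediate. Part 2 follows by induction on $j$, using block-diagonal matrices. Multiplying a stack of two scalar maps by the row $(\sqrt{1-\gamma},\sqrt\gamma)$ shows that $\mathcal B_j$ is convex. By part 1, it is symmetric and contains all terms of degree at most $j$, which gives part 3. For part 4, write $p$ as a product in which all factors are contractions on $Q$. Then replace $\mathbf x$ by $\mathbf x'$ in one of the $j$ diagonal factors at a time. ∎

## 4 Conditional Gradients

We now show that optimization over $\mathcal C_j$ is tractable.

**Theorem 4.1** (Oracle). *Given $X$, $j\ge1$, an $m\times m$ matrix $0\preceq Z\preceq I$, and $\epsilon\in(0,1]$, one can compute a map $p=\mathrm{ORACLE}(X,j,Z,\epsilon)\in\mathcal C_j$ with*
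$$\langle Z,M(p)\rangle\ge\sup_{q\in\mathcal C_j}\langle Z,M(q)\rangle-\epsilon$$
*in time $n\cdot\operatorname{poly}(m,j,1/\epsilon)$. The width of $p$ is $O(mj^5/\epsilon^5)$.*

Let $E_i=\operatorname{diag}(z_i(X))$, so that $E_0=I$. Let $\Omega$ be the set of families $S=(S_{l,i})_{1\le l\le j,\,0\le i\le n}$ of positive semidefinite $m\times m$ matrices with $\sum_i\operatorname{tr}S_{l,i}\le1$ for each $l$. Put
$$U_l=\sum_iS_{l,i},\qquad W_l=\sum_iE_iS_{l,i}E_i,\qquad W_0=\tfrac1m\mathbf 1\mathbf 1^\top .$$
The matrices $U_l$ and $W_l$ describe the input and the output of the $l$-th diagonal factor.

**Lemma 4.2** (Relaxation). *For every $q\in\mathcal C_j$, there is $S\in\Omega$ with $U_l=W_{l-1}$ for all $l$ and $M(q)\preceq W_j$.*

*Proof.* For $j=0$, we have $M(q)=\|q\|^2W_0\preceq W_0$. Let $q=ADq'$, and choose the first $j-1$ layers for $q'$ by induction. Let $q'_i$ consist of the entries of $q'$ that $D$ multiplies by $z_i$. Set $S_{j,i}=M(q'_i)$, and then add $W_{j-1}-M(q')\succeq0$ to $S_{j,0}$. This gives $U_j=W_{j-1}$, whose trace is at most one. Moreover,
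$$M(q)\preceq M(Dq')=\sum_iE_iM(q_i')E_i\preceq W_j.\qquad∎$$

**Lemma 4.3** (Rounding). *Let $S\in\Omega$ satisfy $\|U_l-W_{l-1}\|_F\le\zeta$ for all $l$, and suppose that each layer is given by $w$ rank-one summands. In time $\operatorname{poly}(m,j,w)$, one can compute $p\in\mathcal C_j$ of width $w$ such that, for all $0\preceq Z\preceq I$,*
$$|\langle Z,M(p)-W_j\rangle|\le2jm^{1/4}\zeta^{1/2}.$$

*Proof.* Write $S_{l,i}=\sum_{a:\,i_{l,a}=i}v_{l,a}v_{l,a}^\top$. Let $P_l$ have columns $v_{l,a}$, let $P'_l$ have columns $E_{i_{l,a}}v_{l,a}$, and let $P_0'=\mathbf 1/\sqrt m$. Then $P_lP_l^\top=U_l$ and $P_l'P_l'^\top=W_l$.

Take polar decompositions $P_l=U_l^{1/2}J_l$ and $P_l'=W_l^{1/2}J_l'$. The matrix $B_l=J_{l-1}'^\top J_l$ is a contraction with $P'_{l-1}B_l=W_{l-1}^{1/2}J_l$. For positive semidefinite $U$ and $W$, Powers and Størmer (1970) showed that $\|U^{1/2}-W^{1/2}\|_F^2\le\operatorname{tr}|U-W|$, and the right side is at most $\sqrt m\|U-W\|_F$. Hence,
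$$\|P'_{l-1}B_l-P_l\|_F\le m^{1/4}\zeta^{1/2}.$$

Define $p_0=1$ and $p_l=\operatorname{diag}(z_{i_{l,1}},\dots,z_{i_{l,w}})B_l^\top p_{l-1}\in\mathcal C_l$. The matrix $p_l(X)$ arises from $p_{l-1}(X)B_l$ by multiplying column $a$ by $E_{i_{l,a}}$. This linear operation maps $P_l$ to $P_l'$ and does not increase the Frobenius norm. Thus, $e_l=\|p_l(X)/\sqrt m-P_l'\|_F$ satisfies
$$e_0=0,\qquad e_l\le e_{l-1}+m^{1/4}\zeta^{1/2}.\tag{4.1}$$
Both $p_j(X)/\sqrt m$ and $P'_j$ have Frobenius norm at most one, so $|\langle Z,M(p_j)-W_j\rangle|\le2e_j$. Take $p=p_j$. ∎

*Proof of Theorem 4.1.* Let $\mu=768mj^4/\epsilon^4$. Starting at $S=0$, we apply conditional gradients over $\Omega$ to
$$F(S)=\langle Z,W_j\rangle-\frac\mu2\sum_{l=1}^j\|U_l-W_{l-1}\|_F^2 .$$
The linear subproblem separates over the layers. In each layer, we find the largest eigenvalue among the $n+1$ blocks of the gradient. If it is positive, we take the corresponding rank-one projector, and otherwise we take zero. An iteration thus costs $O(jnm^3)$ and adds at most one rank-one summand per layer.

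Two positive semidefinite matrices of trace at most one have Frobenius distance at most $\sqrt2$. Lemma 2.2 therefore applies with $C=8\mu j$. Let $\mathrm{OPT}\ge0$ be the supremum in the theorem. By Lemma 4.2, after $T=\lceil32\mu j/\epsilon\rceil$ iterations,
$$1\ge\langle Z,W_j\rangle\ge F(S)\ge\mathrm{OPT}-\epsilon/2\ge-1/2 .$$
The penalty is thus at most $3/2$, and Lemma 4.3 applies with $\zeta=\sqrt{3/\mu}$ and $w=T$. The rounding loses at most $2jm^{1/4}\zeta^{1/2}=\epsilon/2$. ∎

## 5 The Contractive Approximate Vanishing Ideal Algorithm (CAVI)

### 5.1 Algorithm Overview

For each degree $j$, CAVI computes a vector $b_j$ of $k_j$ non-vanishing polynomials. It obtains $b_j$ by optimizing over all of $\mathcal C_j$, without using $b_{j-1}$. This is why errors do not compound across degrees. The generators then express each product $z_ib_{j-1}$ in terms of $b_j$.

> **Algorithm 1: CAVI**
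>
> **Input:** $X\in Q^m$, $d\ge1$, and $\psi\in(0,1)$.
> **Output:** A set $\mathcal G$ of polynomial maps, called *blocks*, whose entries are the generators.
>
> Set $b_0=1$ and $\gamma=\psi^2/4$. For $j=1,\dots,d$:
>
> 1. Set $p\gets0$.
> 2. Set $Z\gets(I+M(p)/\psi)^{-1}$ and $q\gets\mathrm{ORACLE}(X,j,Z,\psi/2)$.
> 3. If $\langle Z,M(q)-M(p)\rangle>\psi/2$, set $p\gets(\sqrt{1-\gamma}\,p,\sqrt\gamma\,q)$ and return to Line 2.
> 4. Compute a singular value decomposition $p(X)/\sqrt m=\sum_a\sigma_au_av_a^\top$. Let $b_j$ have the entries $v_a^\top p$ with $\sigma_a^2>\psi$, and let $\Sigma_j$ be the diagonal matrix of these $\sigma_a$.
> 5. Add to $\mathcal G$ the blocks $g_{j,i}=R_j(z_ib_{j-1})$ for $i=0,\dots,n$, and the block $g_{j,*}=\sqrt\psi\,\Sigma_j^{-1}b_j$.

Here $R_j$ is the least-squares residual with respect to $b_j$. For any polynomial map $q$,
$$C_j(q)=\tfrac1m\,q(X)^\top b_j(X)\Sigma_j^{-2},\qquad \Pi_jq=C_j(q)\,b_j,\qquad R_jq=q-\Pi_jq,$$
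with $\Sigma_0=1$. These operations are linear and commute with left multiplication by constant matrices. The block $g_{j,*}$ accounts for polynomials just above the threshold $\psi$ and makes a spectral gap unnecessary.

With the singular values from Line 4, define
$$\kappa_j=\sum_a\frac{\sigma_a^2}{\sigma_a^2+\psi},\qquad K=2+2\max_{1\le j\le d}\kappa_j .$$
Note that $k_j\le2\kappa_j\le K\le2m+2$ for $j\ge1$. By Lemma 3.2, $p$ and $b_j$ lie in $\mathcal C_j$.

### 5.2 Analysis

We first show that $b_j$ approximately spans all of $\mathcal C_j$, with small coefficients.

**Lemma 5.1** (Time and spanning). *CAVI terminates in time $n\cdot\operatorname{poly}(m,d,1/\psi)$. For all $0\le j\le d$ and $q\in\mathcal C_j$,*
$$\|C_j(q)\|_F^2+\operatorname{mse}(R_jq)/\psi\le K.\tag{5.1}$$

*Proof.* Let $\phi(M)=\log\det(I+M/\psi)$. On positive semidefinite matrices of trace at most one, $0\le\phi\le1/\psi$. The gradient at $M(p)$ is $Z/\psi$. The second derivative in the direction $\Delta=M(q)-M(p)$ is everywhere at least $-\|\Delta\|_F^2/\psi^2\ge-2/\psi^2$. Each update in Line 3 therefore increases $\phi$ by at least
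$$\gamma/2-\gamma^2/\psi^2=\psi^2/16 .$$
There are at most $16/\psi^3$ updates per degree, and Theorem 4.1 gives the running time.

For $j=0$, inequality (5.1) is trivial. For $j\ge1$, the stopping rule and the accuracy of the oracle give, for every $q\in\mathcal C_j$,
$$\langle Z,M(q)\rangle\le\langle Z,M(p)\rangle+\psi=\psi(\kappa_j+1).$$
Complete the $u_a$ to an orthonormal basis of $\mathbb R^m$, with $\sigma_a=0$ for the new vectors. For $\sigma_a^2>\psi$, the corresponding column of $C_j(q)$ is $q(X)^\top u_a/(\sqrt m\,\sigma_a)$. Splitting the following sum according to whether $\sigma_a^2>\psi$ yields
$$\langle Z,M(q)\rangle=\sum_a\frac{\psi}{\psi+\sigma_a^2}\cdot\frac{\|q(X)^\top u_a\|^2}{m}\ge\frac\psi2\|C_j(q)\|_F^2+\frac12\operatorname{mse}(R_jq).\qquad∎$$

All widths are bounded by $\operatorname{poly}(m,d,1/\psi)$. In particular, the number of features used by a generator is bounded independently of $n$.

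#### 5.2.1 Generator Construction

The next theorem solves Problem 2.1. It makes no assumption on the data.

**Theorem 5.2** (Generating set). *Let $\mathcal G=\mathrm{CAVI}(X,d,\psi)$.*

1. *Every block $g\in\mathcal G$ satisfies $\operatorname{mse}(g)\le K\psi$, and $\ell^\top g\in(1+\sqrt K)\mathcal B_d$ for every unit vector $\ell$.*
2. *Every $f\in\mathcal B_d$, in particular every $f$ with $\deg f\le d$ and $\|f\|_1\le1$, can be written as $f=\sum_{g\in\mathcal G}h_g^\top g$ with polynomial maps $h_g$ that satisfy*
$$\sum_{g\in\mathcal G}\|h_g(\mathbf x)\|\le2d\sqrt K+\sqrt{\operatorname{mse}(f)/\psi}\qquad\text{for all }\mathbf x\in Q .$$

*Proof.* For $g_{j,i}$, part 1 follows from (5.1) with $q=z_ib_{j-1}$ and from the convexity of $\mathcal B_d$. For $g_{j,*}$, it follows from $\operatorname{mse}(g_{j,*})=k_j\psi$ and $\|\sqrt\psi\,\Sigma_j^{-1}\|\le1$.

For part 2, note first that every polynomial map $q$ satisfies
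$$\Pi_jq=G\,g_{j,*},\quad\text{where }G=C_j(q)\Sigma_j/\sqrt\psi\text{ and }\|G\|_F^2=\frac{\operatorname{mse}(\Pi_jq)}\psi\le\frac{\operatorname{mse}(q)}\psi.\tag{5.2}$$
Say that a map has *cost* at most $c$ if it equals $\sum_gH_g\,g$ with polynomial matrices $H_g$ such that $\sum_g\|H_g(\mathbf x)^\top\ell\|\le c\|\ell\|$ for all $\mathbf x\in Q$ and all vectors $\ell$. Costs are subadditive. They do not increase under left multiplication by a polynomial matrix that is a contraction on $Q$.

We claim that $R_jq$ has cost at most $2j\sqrt K$ for all $q\in\mathcal C_j$. For $j=0$, we have $R_0q=0$. For $j\ge1$, let $q=ADq'$ with $D=\operatorname{diag}(z_{i_1},\dots,z_{i_w})$. Write $q'=Cb_{j-1}+\rho$, where $C=C_{j-1}(q')$ and $\rho=R_{j-1}q'$. Then
$$R_jq=A\,\big[\,R_j(DCb_{j-1})-\Pi_j(D\rho)+D\rho\,\big].$$
We bound the costs of the three summands.

- The $a$-th entry of the first is $c_a^\top g_{j,i_a}$, where $c_a^\top$ is the $a$-th row of $C$. Since $\sum_a|\ell_a|\,\|c_a\|\le\|\ell\|\,\|C\|_F$, its cost is at most $\sqrt K$ by (5.1).
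- The second has cost at most $\sqrt K$ by (5.2), because $\operatorname{mse}(D\rho)\le\operatorname{mse}(\rho)\le K\psi$.
- The third has cost at most $2(j-1)\sqrt K$ by induction.

This proves the claim. Finally, write $f=R_df+\Pi_df$ and apply (5.2) to $\Pi_df$. ∎

To interpret the theorem, define
$$\Gamma(\mathbf x)=\max_{g\in\mathcal G}\|g(\mathbf x)\|,\qquad\omega(\mathbf x)=\sup\{|f(\mathbf x)|:f\in\mathcal B_d,\ \operatorname{mse}(f)\le\psi\}.$$
Thus, $\omega(\mathbf x)$ is the largest violation of any normalized approximate equation of the data. Theorem 5.2 shows that the generators determine it up to polynomial factors, on the whole cube:
$$\frac{\Gamma(\mathbf x)}{1+\sqrt K}\le\omega(\mathbf x)\le(2d\sqrt K+1)\,\Gamma(\mathbf x).\tag{5.3}$$

#### 5.2.2 Output Size

The output size and the constant $K$ are controlled by the simplest point set near the data, which the algorithm does not need to know.

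**Theorem 5.3** (Size). *Let $X^*\in Q^m$ satisfy $\frac1m\sum_r\|\mathbf x_r-\mathbf x_r^*\|_\infty^2\le\psi/d^2$, and let $k=H_{X^*}(d)$. Then $k_j\le H_{X^*}(j)$ for all $j\le d$, $K\le2k+4$, and there are at most $(n+2)dk$ generators.*

*Proof.* Let $p\in\mathcal C_j$ be the map in Line 4, and let $H=H_{X^*}(j)$. The matrix $p(X^*)$ has rank at most $H$. By Lemma 3.2, $\frac1m\|p(X)-p(X^*)\|_F^2\le\psi$. With the singular values in decreasing order, the Eckart–Young theorem gives $\sum_{a>H}\sigma_a^2\le\psi$. Hence, $k_j\le H$ and $\kappa_j\le H+1$. Degree $j$ contributes $(n+1)k_{j-1}+k_j$ generators. ∎

Conversely, by (5.1), every term of degree at most $j$ is within mean squared error $(2k+4)\psi$ of the span of $b_j$. If no space of dimension less than $H_{X^*}(j)$ has this property, then $k_j=H_{X^*}(j)$, and CAVI recovers the Hilbert function of the noiseless points exactly.

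## 6 Generalization Bounds

Throughout this section, $V\subseteq Q$ is an unknown set with $H_V(d)\le k$. Each sample $\mathbf x\in Q$ is drawn jointly with an unobserved point $\mathbf x^*\in V$, and different samples are independent and identically distributed. The distribution is *$\delta$-close* to $V$ if $\|\mathbf x-\mathbf x^*\|_\infty\le\delta$ almost surely. It is otherwise arbitrary.

### 6.1 Learning the Equations

**Theorem 6.1** (Soundness and completeness). *Let the distribution be $\delta$-close to $V$ with $0<d\delta<1$. Let $\epsilon\in(0,1]$, and run CAVI with $\psi=(d\delta)^2$ on $m\ge2k/\epsilon$ samples.*

1. *With probability at least $1-\epsilon$ over the training data and a new sample $\mathbf x$,*
$$\Gamma(\mathbf x)\le\theta:=12kd\delta/\sqrt\epsilon .$$
2. *Almost surely, for all $\mathbf x\in Q$ and all $f\in\mathcal B_d$ that vanish on $V$,*
$$\Gamma(\mathbf x)\ge|f(\mathbf x)|/(6d\sqrt k).$$

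*Proof.* By Theorem 5.3, $K\le6k$. If $f\in\mathcal B_d$ vanishes on $V$, then $\operatorname{mse}(f)\le\psi$ by Lemma 3.2. Part 2 now follows from (5.3), since $2d\sqrt{6k}+1\le6d\sqrt k$.

For part 1, let $\mathbf x_{m+1}=\mathbf x$. The evaluation vectors of polynomials of degree at most $d$ at $\mathbf x_1^*,\dots,\mathbf x^*_{m+1}$ form a subspace of dimension at most $k$. Let $\pi$ be the last diagonal entry of its orthogonal projector. By exchangeability, $\mathbb E\pi\le k/(m+1)$. By Markov's inequality, with probability at least $1-\epsilon$,
$$\pi\le\frac{k}{\epsilon(m+1)}\le\frac12 .$$
Every $f$ of degree at most $d$ satisfies $f(\mathbf x^*)^2\le\pi\sum_{r\le m+1}f(\mathbf x_r^*)^2$. On the event above, all such $f$ therefore satisfy
$$f(\mathbf x^*)^2\le(2k/\epsilon)\operatorname{mse}(f,X^*),\qquad X^*=(\mathbf x^*_1,\dots,\mathbf x^*_m).$$

Let $f=\ell^\top g$ for a block $g$ and a unit vector $\ell$. By Theorem 5.2 and Lemma 3.2, the values of $f$ at a sample and at its noiseless version differ by at most $(1+\sqrt K)\sqrt\psi\le3.45\sqrt{k\psi}$. Also, $\operatorname{mse}(f,X)^{1/2}\le2.45\sqrt{k\psi}$. Hence, $\operatorname{mse}(f,X^*)^{1/2}\le5.9\sqrt{k\psi}$, and
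$$|f(\mathbf x)|\le5.9\sqrt{2k/\epsilon}\,\sqrt{k\psi}+3.45\sqrt{k\psi}\le\theta.\qquad∎$$

Theorem 6.1 gives a full classification guarantee. Suppose that each point of a second class satisfies $|f(\mathbf x)|\ge\beta$ for some $f\in\mathcal B_d$ that vanishes on $V$, where $\beta\in(0,1]$ and $f$ may depend on the point. Suppose that the first class is $\delta$-close to $V$ for
$$\delta=\frac{\beta\sqrt\epsilon}{73\,d^2k^{3/2}} .$$
Then the rule that accepts when $\Gamma\le\theta$ has expected error at most $\epsilon$ on the first class and no error on the second. It is computed in time $n\cdot\operatorname{poly}(d,k,1/\beta,1/\epsilon)$ from samples of the first class alone. If $\delta$ is smaller by a further factor $(n+2)dk$, the sum of the absolute values of the generators can replace $\Gamma$. The rule is then linear in the usual vanishing-ideal features.

### 6.2 Learning Sparse Polynomials

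Now each sample carries an arbitrary label $y\in[-1,1]$. Let $L(f)=\mathbb E(f(\mathbf x)-y)^2$. For $\tau\ge1$, let
$$L^*=\inf\{L(f):\deg f\le d,\ \|f\|_1\le\tau\}.$$

For $\mathcal K\subseteq[-\tau,\tau]^m$, let $\mathcal R(\mathcal K)=\frac1m\mathbb E\sup_{u\in\mathcal K}\langle\xi,u\rangle$, where $\xi$ is uniform on $\{\pm1\}^m$. Suppose that all of $\mathcal K$ lies within distance $\eta\sqrt m$ of a subspace of dimension $k'$. Splitting $u$ into its projection onto this subspace and the remainder gives
$$\mathcal R(\mathcal K)\le\tau\sqrt{k'/m}+\eta.\tag{6.1}$$
The squared loss is $4\tau$-Lipschitz on $[-\tau,\tau]$. By symmetrization and contraction (Mohri et al., 2018), the expected supremum of true minus empirical loss over a class is at most $8\tau$ times the expected value of $\mathcal R$ on its evaluation vectors.

**Theorem 6.2** (Agnostic learning). *Let $\epsilon\in(0,1]$. From $m$ labeled samples, one can compute $\hat f\in\tau\mathcal B_d$ in time $n\cdot\operatorname{poly}(m,d,\tau,1/\epsilon)$ with the following property. If the distribution is $\delta$-close to $V$, then for every integer $s\ge0$,*
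$$\mathbb EL(\hat f)\le L^*+\epsilon+8\tau^2\left(\sqrt{\frac{k\binom{n+s}{s}}{m}}+\binom d{s+1}\delta^{s+1}\right).$$

For $s=0$, the excess loss is at most $\epsilon+8\tau^2(\sqrt{k/m}+d\delta)$. If $\delta\le\epsilon/(\tau^2d)$, excess loss $O(\epsilon)$ is thus reached in time polynomial in $n$, $d$, $k$, $\tau$, and $1/\epsilon$. For arbitrary $\delta$, it suffices to take $s=O(d\delta+\log(2\tau/\epsilon))$.

*Proof.* We apply Lemma 2.2 to the negative empirical loss over $\tau\mathcal B_d$, with $C=8\tau^2$. Up to a factor of at most $4\tau^2$, the linear subproblem is to maximize $u^\top f(X)/\sqrt m$ over $f\in\mathcal B_d$ for a unit vector $u$. Compute $p=\mathrm{ORACLE}(X,d,uu^\top,\eta^2)$, and take $f=\ell^\top p$ with $\ell$ the unit vector in the direction of $p(X)^\top u$. The value attained is $\langle uu^\top,M(p)\rangle^{1/2}$, which is within $\eta$ of the supremum. With $\eta=\epsilon/(8\tau^2)$ and $O(\tau^2/\epsilon)$ iterations, the empirical loss of $\hat f$ is within $\epsilon$ of its infimum over $\tau\mathcal B_d$.

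It remains to bound $\mathcal R$. Let $\mathbf e=\mathbf x-\mathbf x^*$. In the product that defines $f\in\mathcal B_d$, write each diagonal factor as $D_l(\mathbf x)=D_l(\mathbf x^*)+\Delta_l$, where $\|\Delta_l\|\le\delta$, and expand. The summands with at most $s$ factors $\Delta_l$ add up to
$$\sum_{|\alpha|\le s}\mathbf e^\alpha f_\alpha(\mathbf x^*),$$
where the $f_\alpha$ are polynomials of degree at most $d$ that depend only on $f$. Over the sample, these functions lie in a common space of dimension at most $k\binom{n+s}s$.

Group the other summands by the positions of their first $s+1$ factors $\Delta_l$. Each group adds up to a product of $s+1$ such factors and of contractions. The remainder therefore has absolute value at most $\binom d{s+1}\delta^{s+1}$. Now apply (6.1) to $\tau\mathcal B_d$, which contains all competitors by Lemma 3.2. ∎

### 6.3 Noise that Is Small in Mean Square

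Missing entries, flipped bits, and outliers are not small in the $\ell_\infty$-norm. A modified oracle handles them as well.

**Theorem 6.3** (Corrupted features). *Suppose only that $\mathbb E(x_i-x_i^*)^2\le\delta^2$ for each $i$. There is a randomized prediction rule that uses $m$ labeled and $m-1$ unlabeled samples, takes time $\operatorname{poly}(n,m,d,\tau,1/\epsilon)$ per prediction, and has expected loss at most*
$$L^*+\epsilon+8\tau^2\left(\sqrt{k/m}+2d\delta+2d\sqrt{\log(n)/m}\right).$$

*Proof.* Insert the query point at a uniformly random position among the unlabeled samples. Let $X$ consist of all $N=2m$ points, and put
$$\hat\delta^2=\max_i\frac1N\sum_r(x_{r,i}-x^*_{r,i})^2 .$$

*Oracle.* For each layer, add a probability vector $(w_{l,i})_{0\le i\le n}$ to the variables in the proof of Theorem 4.1. Subtract from $F$ the further penalty
$$\frac\mu2\sum_{l,i,r}\big(S_{l,i}(r,r)-w_{l,i}/N\big)_+^2 .$$
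The linear subproblems remain explicit, and Lemma 2.2 applies with $C=16\mu d$. A term of degree at most $d$ reads one variable per layer and has all intermediate values in $[-1,1]$. It thus gives a feasible point without penalty. The modified oracle therefore still competes with every term. As before, the sum of squares in each penalty is at most $\zeta^2=3/\mu$.

Now evaluate the rounded maps $p_l$ of Lemma 4.3 on $X^*$, and let $e_l^*=\|p_l(X^*)/\sqrt N-P_l'\|_F$. The recursion (4.1) holds for $e_l^*$, with $N$ in place of $m$ and one additional summand, whose square is
$$\sum_{i\ge1}\sum_rS_{l,i}(r,r)\,(x_{r,i}-x_{r,i}^*)^2\le\hat\delta^2+4\zeta\sqrt{nN}.$$
For any $\eta>0$, a choice of $\mu=\operatorname{poly}(n,N,d,1/\eta)$ thus ensures that every output $p$ satisfies
$$\|p(X)-p(X^*)\|_F/\sqrt N\le e_d+e_d^*\le d\hat\delta+\eta .$$

*Prediction.* Minimize the loss on the labeled points as in Theorem 6.2, using the modified oracle and padding $u$ with zeros. By Lemma 2.2, the training loss of $\hat f$ is within $\epsilon/2$ of that of every competitor. Predict the value of $\hat f$ at the query.

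*Analysis.* Let $\mathcal W\subseteq\mathbb R^N$ be the space of evaluation vectors over $X^*$ of polynomials of degree at most $d$. Let $\mathcal K$ be the set of vectors in $[-\tau,\tau]^N$ within distance $\tau(d\hat\delta+\eta)\sqrt N$ of $\mathcal W$. Since $\hat f$ is a convex combination of polynomials $\tau\ell^\top p$, we have $\hat f(X)\in\mathcal K$.

The definition of $\mathcal K$ is symmetric in the $N$ samples. We may therefore symmetrize by randomly exchanging the samples $r$ and $m+r$. Applying contraction and (6.1) to each half bounds the expected supremum over $\mathcal K$ of the unlabeled loss minus the labeled loss by
$$8\tau^2\big(\sqrt{k/m}+\sqrt2\,(d\,\mathbb E\hat\delta+\eta)\big).$$
The expected loss at the query equals the expected average loss on the unlabeled half.

Finally, each $\chi=(x_{r,i}-x^*_{r,i})^2$ lies in $[0,4]$, so $\mathbb Ee^{\chi/4}\le e^{(e-1)\delta^2/4}$. Bounding the maximum over $i$ by a sum of exponentials gives $\mathbb E\hat\delta^2\le2\delta^2+4\log(n)/N$. Choosing $\eta=\epsilon/(24\tau^2)$ completes the proof. ∎

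### 6.4 On the Noise Level

In the noisy $s$-parity problem, $\mathbf a$ is uniform on $\{0,1\}^n$. The label is $\prod_{i\in S}(-1)^{a_i}$ for an unknown set $S$ of size $s$, flipped with probability $1/4$. The best known algorithms for constant $s$ take time $n^{\Theta(s)}$ (Valiant, 2015).

**Proposition 6.4** (Reduction). *For all integers $s,r\ge1$, predicting noisy $s$-parities reduces to the learning problem of Theorem 6.2 with $k=1$, $d=sr$, $\delta=s/d$, and $\tau=6^s$.*

*Proof.* Put $x_i=1-\delta a_i$. The distribution is $\delta$-close to $V=\{(1,\dots,1)\}$. Let $\vartheta=(1-\delta)^r\le1/e$. The polynomial
$$f=\prod_{i\in S}\frac{2z_i^r-1-\vartheta}{1-\vartheta}$$
equals the parity on all samples. It has degree $d$, and $\|f\|_1\le\big((3+\vartheta)/(1-\vartheta)\big)^s\le6^s$. Since $\mathbb E[y\mid\mathbf x]=f(\mathbf x)/2$, the excess loss of a predictor $\hat f$ is $\mathbb E(\hat f-f/2)^2$. If it is at most $\epsilon$, the sign of $\hat f$ agrees with the parity with probability at least $1-4\epsilon$. ∎

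A running time $\operatorname{poly}(n,d,k,\tau,1/\epsilon)$ without a restriction on $d\delta$ would thus solve the noisy $s$-parity problem in time $2^{O(s)}\operatorname{poly}(n)$.

## 7 Discussion

We showed that a small Hilbert function remains computationally useful in the presence of noise. The approximate vanishing ideal can be generated completely in time polynomial in the degree, and the noise is amplified only polynomially. As a consequence, both the equations of the data and sparse polynomial targets are efficiently learnable.

The results have three limitations. First, completeness is relative to a norm: the bounds for an equation degrade with the smallest $\tau$ for which it lies in $\tau\mathcal B_d$. Second, the exponents in our running times are large, and we report no experiments. Third, the generators are circuits. It remains open whether generators with few terms and the same guarantees can be constructed in time polynomial in $d$.
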